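# Provably Efficient Exploration by Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization with a regression-based critic finds a near-optimal policy when it is handed a state distribution that covers every policy. How to do without such a distribution has been understood only under additional structure. This paper proposes a **H**indsight variant of **P**roximal **P**olicy **O**ptimization (HPPO), which learns its exploration bonus by regression on pairs of states from one trajectory. In every episodic Markov decision process, HPPO finds an $\varepsilon$-optimal policy after $\tilde O(A^3C^2H^{16}/\varepsilon^6)$ regressions, each solved to inverse polynomial accuracy on its own training distribution. Here $A$ is the number of actions, $H$ is the horizon, and $C$ is the coverability coefficient. HPPO uses no simulator, model, or feature map, and it tolerates adversarial rewards. Regression on single states is exponentially weaker, even when $A=C=2$. As far as we know, this is the first polynomial reduction from online reinforcement learning to supervised learning that places no condition on the dynamics beyond coverability.

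## 1 Introduction

Deep policy optimization alternates between fitting a critic by supervised learning and shifting the policy toward the actions that the critic prefers. Its classical theory is a reduction: if every supervised problem is solved accurately on its training distribution, the resulting policy is near-optimal (Kakade and Langford, 2002; Bagnell et al., 2003; Agarwal et al., 2021). This theory applies to any function approximator. However, it asks the user for a state distribution with a small concentrability coefficient, and finding one is the exploration problem itself.

Cai et al. (2020) removed this requirement for Markov decision processes (MDPs) with linear dynamics. Their algorithm, OPPO, adds an elliptical bonus to the critic of proximal policy optimization (PPO). Such bonuses need special structure, for example known features or a bounded eluder dimension. Xie et al. (2023) later showed that the mere *existence* of a covering distribution, called coverability, makes exploration statistically tractable given a Bellman-complete function class. Their algorithm maximizes over a global confidence set, a step that is not known to reduce to regression. These developments leave a basic question:

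> *Whenever a covering distribution exists, can policy optimization explore efficiently using nothing but supervised learning?*

We show that it can. Our algorithm, HPPO, treats the state at which a trajectory ends as a goal chosen in hindsight. It fits a bounded weight for how much more often that goal could have been reached from each earlier state. Violations of the Bellman inequality for these weights form the exploration bonus. Fitting the weights is a convex problem whose gradients are conditional expectations given two states. The policy update is that of OPPO, and its robustness to adversarial rewards is what allows the bonus to change at every iteration.

We prove that HPPO constructs a covering distribution and then optimizes any reward, including an adversarial sequence of rewards. Neither the number of regressions nor their accuracy depends on the number of states. The regressions may err arbitrarily outside their training distributions.

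The result is a reduction, so it assumes that the regression problems generated by the algorithm can be solved. Its polynomial has high degree, and it does not recover the $\sqrt T$-regret available in linear models.

### 1.1 Related Work

The linear and tabular theory that followed Cai et al. (2020) is now well developed. Efficient $\sqrt T$-regret is known for adversarial linear MDPs (Sherman et al., 2024; Liu et al., 2026), as is the minimax rate for adversarial tabular MDPs (Li and Tsuchiya, 2026). Exploratory policy optimization also extends to kernels and to bounded eluder dimension (Agarwal et al., 2020; Feng et al., 2021; Liu et al., 2023). With function approximation, these analyses use the structure of the class to extrapolate beyond the data.

The closest work studies oracle-efficient exploration in subclasses of coverable MDPs.

- In block MDPs, Misra et al. (2020) use one-step contrastive learning and Mhammedi et al. (2023) use multi-step inverse kinematics. Rohatgi and Foster (2025) identify regression on two observations as a minimal oracle for reward-free exploration. Golowich et al. (2024a) show that regression on one observation is insufficient.
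- In block MDPs with exogenous noise, Efroni et al. (2022) require nearly deterministic latent dynamics.
- Amortila et al. (2024) give a model-free algorithm under *pushforward* coverability, and Mhammedi et al. (2024) give one that uses resets. Pushforward coverability asks one distribution to cover every transition $P(\cdot\mid x,a)$. It can fail badly when the state carries a persistent random context. For coverability itself, the planning relaxation of Amortila et al. (2024) uses a covering distribution and the occupancy measures of a model.

Our result holds for all coverable MDPs. In exchange, our oracle faces more general regression problems than the latent-state problems used for block MDPs, so the guarantees are not formally nested. Some requirement on the intermediate problems is needed: policy realizability alone is insufficient even when a covering distribution is given (Li, 2026).

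We borrow several ideas. Hindsight goals and hindsight action probabilities appear in Gregor et al. (2016), Andrychowicz et al. (2017), and Harutyunyan et al. (2019). Fitting Bellman inequalities follows de Farias and Van Roy (2003), and functional gradient descent follows Friedman (2001). Luo et al. (2021) use bonuses with a small on-policy mean. Truncating the comparator at uncovered states follows Mhammedi et al. (2023) and Golowich et al. (2024b). Our lower bound adapts the combination lock of Golowich et al. (2024a) to our oracle. The new ingredient is the convex hindsight program, together with its use as a certificate of coverage.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $s\wedge h=\min\{s,h\}$, and $b^+=\max\{b,0\}$. Logarithms are natural, and $\tilde O$ hides logarithmic factors in $A$, $C$, $H$, and $1/\varepsilon$.

## 2 Preliminaries

### 2.1 MDPs with Finite Coverability

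We consider an episodic MDP with horizon $H\ge2$ and an action set $\mathcal A$ of size $A\ge2$. The state space is a disjoint union of finite, arbitrarily large layers $\mathcal S_1=\{x_1\},\mathcal S_2,\dots,\mathcal S_H$. The unknown kernel $P(\cdot\mid x,a)$ moves from each layer to the next. Every episode starts at $x_1$.

Policies may be randomized and history-dependent. We denote by $d_h^\pi$ the law of $x_h$ under $\pi$. A reward function $r(x,a)$ is nonnegative and sums to at most one along every trajectory. The value of $\pi$ is
$$V(\pi,r)=\mathbb E_\pi\Big[\sum_{h=1}^H r(x_h,a_h)\Big].$$
Every policy has the same state-action marginals as some Markov policy, so it suffices to consider Markov comparators.

**Assumption 2.1 (Coverability; Xie et al., 2023).** There are distributions $\mu_h$ on $\mathcal S_h$ such that $d_h^\pi(x)\le C\mu_h(x)$ for all $h$, $x$, and Markov policies $\pi$.

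The agent does not know $\mu_h$. We may take $C=S$ in a block MDP with $S$ latent states, with or without exogenous noise, and $C=d$ in an MDP of rank $d$. We may also take $C=S$ when each episode draws a fresh observed context that determines an arbitrary MDP with $S$ states.

### 2.2 General Function Approximations

We model the function approximator as a black box. A *query* is a randomized program that plays one episode and outputs an input $z$ and a label $\ell\in[-Y,Y]$. The input is a pair of states visited in that episode, and the bound $Y$ is part of the query.

**Assumption 2.2 (Regression Oracle).** Given a query, the oracle returns a function $f$ from pairs of states to $[-Y,Y]$ such that
$$\mathbb E\,\big|f(z)-\mathbb E[\ell\mid z]\big|\le\delta Y.$$

The expectation is over the distribution of the query itself. The oracle is meant to be implemented by running the query repeatedly and fitting a predictor by least squares, as in Corollary 3.2.

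## 3 Algorithm and Theory

### 3.1 Hindsight PPO (HPPO)

HPPO (Algorithm 1) runs in stages $t=2,\dots,H$. Stage $t$ produces a rule for continuing an episode from any earlier state $x$ to layer $t$. We denote the law of the state reached by $q_t(\cdot\mid x)$, which is the point mass at $x$ when $x\in\mathcal S_t$. We set $p_t=q_t(\cdot\mid x_1)$. The algorithm samples from these laws but never evaluates them.

For each $h<t$, stage $t$ trains a sequence of *explorers* $\pi^{1,h},\dots,\pi^{K,h}$ with *anchor* $h$. This means that the action at step $s$ depends only on
$$z_s=(x_{s\wedge h},x_s).$$
An explorer is thus Markov up to step $h$ and remembers $x_h$ afterward. Each iteration $k$ has three steps.

**Bonus Estimation Step.** We define a rule $q_t^k$ recursively. At $x\in\mathcal S_t$ it stops. At $x\in\mathcal S_h$ with $h<t$, it draws a switch $J$.

- With probability $1/2$, it sets $J=*$ and follows $\pi^{k,h}$ to layer $t$.
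- With probability $1/(2A)$ for each $a\in\mathcal A$, it sets $J=a$, takes action $a$, and applies $q_t^k$ at the next state $x'$.

Writing $y$ for the state reached in layer $t$, we define the distributions
$$\rho_h^k=\tfrac12p_h+\tfrac12d_h^{\pi^{k,h}},\qquad D_h^k(x,y)=\rho_h^k(x)\,q_t^k(y\mid x).\tag{3.1}$$
One episode yields $(x,y)\sim D_h^k$, along with the first switch $J$ and the successor $x'$ of $x$.

Let $\mathcal U$ be the set of functions $u:(\mathcal S_1\cup\dots\cup\mathcal S_t)\times\mathcal S_t\to[0,\log M]$ that vanish on $\mathcal S_t\times\mathcal S_t$. For $u\in\mathcal U$ and $x\notin\mathcal S_t$, define the *hindsight ratio*
$$R_a^u(x,y)=\frac{\sum_{x'}P(x'\mid x,a)\,q_t^k(y\mid x')\,e^{u(x',y)}}{q_t^k(y\mid x)\,e^{u(x,y)}}.\tag{3.2}$$
If the denominator vanishes, so does the numerator, and we set the ratio to zero. By Bayes' rule, under $D_h^k$,
$$R_a^u(x,y)=\mathbb E[\xi_a^u\mid x,y],\qquad \xi_a^u=2A\cdot\mathbf 1\{J=a\}\cdot e^{u(x',y)-u(x,y)}\in[0,2AM].\tag{3.3}$$
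Hence one query for each $(h,a)$ gives an estimate $\hat R_a^u$.

We choose $u$ by approximately minimizing the *hindsight residual*
$$L(u)=\sum_{h<t}\mathbb E_{D_h^k}\Big[\big(\max_aR_a^u(x,y)-1\big)^+\Big].\tag{3.4}$$
Each ratio is a nonnegative combination of exponentials of linear functions of $u$, so $L$ is convex. Starting from $u_1=0$, we repeat the following for $i=1,\dots,I$.

1. Estimate $\hat R^{u_i}$. Let $\sigma(x,y)$ maximize $\hat R_a^{u_i}(x,y)$ over $a$ if the maximum exceeds one. Otherwise set $\sigma(x,y)=\varnothing$, with $\xi_\varnothing^u=0$.
2. Let $f_i$ be the answer to the following query. Draw $h$ uniformly from $[t-1]$, sample from $D_h^k$, and set $\xi=\xi^{u_i}_{\sigma(x,y)}$. With equal probability, output the input $(x',y)$ with label $2(t-1)\xi$, or the input $(x,y)$ with label $-2(t-1)\xi$. The label bound is $G=4HAM$.
3. Let $u_{i+1}$ be $u_i-\lambda f_i$, clipped pointwise to $\mathcal U$.

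Finally, we set $u^k=I^{-1}\sum_{i\le I}u_i$, estimate $\hat R^{u^k}$, and define the bonus
$$\Gamma^k(x,y)=\varphi\big(\max_a\hat R_a^{u^k}(x,y)\big),\qquad\text{where }\ \varphi(b)=1-\frac1{\max\{b,1\}}.\tag{3.5}$$

**Policy Evaluation Step.** The explorer $\pi^{k,h}$ receives the payoff $\Gamma^k(x_h,x_t)$ on its last transition. For each $s<t$ and $a\in\mathcal A$, we make one query. It reaches $x\sim p_{s\wedge h}$, continues to $x_s\sim q_s(\cdot\mid x)$, takes action $a$, and then follows the explorer. Its input is $z_s$, and its label is the payoff collected from step $s$ onward. The answer, clipped to $[0,1]$, is denoted by $\hat Q_s^k(\cdot,a)$.

**Policy Improvement Step.** We apply the closed form of the KL-regularized PPO update, as in Cai et al. (2020):
$$\pi_s^{k+1,h}(a\mid z)\propto\pi_s^{k,h}(a\mid z)\exp\big(\alpha\hat Q_s^k(z,a)\big).\tag{3.6}$$

> **Algorithm 1: Hindsight PPO (HPPO)**
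>
> 1. For $t=2,\dots,H$:
>    - Initialize $\pi^{1,h}$ as the uniform policy for every $h<t$.
>    - For $k=1,\dots,K$, compute $\Gamma^k$, then evaluate and improve each $\pi^{k,h}$.
>    - Set $q_t=K^{-1}\sum_kq_t^k$ and $p_t=q_t(\cdot\mid x_1)$.
> 2. Initialize $\pi^1$ as the uniform policy with anchor $1$.
> 3. For $k=1,\dots,K$, evaluate and improve $\pi^k$ at all steps $s\le H$, with payoffs $r^k(x_s,a_s)$.

Every action and label is computed from polynomially many evaluations of earlier oracle answers.

### 3.2 Oracle Complexity Analysis

For $\varepsilon\in(0,1)$, we set
$$\eta=\frac{\varepsilon}{20H},\quad M=\frac{HC}{\eta},\quad K=\Big\lceil\frac{8H^4\log A}{\eta^2}\Big\rceil,\quad I=\Big\lceil\frac{G^2\log^2M}{\eta^2}\Big\rceil,$$
$$\alpha=\sqrt{\frac{2\log A}{K}},\quad\lambda=\frac{\log M}{G\sqrt I},\quad\delta=\frac{\eta}{8HA^3M^3}=\Theta\Big(\frac{\varepsilon^4}{A^3C^3H^8}\Big).\tag{3.7}$$

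**Theorem 3.1 (Exploration Reduces to Regression).** Under Assumptions 2.1 and 2.2, HPPO with these parameters makes $N_q=\tilde O(A^3C^2H^{16}/\varepsilon^6)$ queries and has no other interaction with the MDP. It satisfies the following.

**(a)** For every policy $\pi$ and every $t\in[H]$,
$$\sum_{y\in\mathcal S_t}\Big(d_t^\pi(y)-\frac{20H^2C}{\varepsilon}\,p_t(y)\Big)^+\le\varepsilon.$$

**(b)** For all reward functions $r^1,\dots,r^K$, possibly chosen adaptively,
$$\max_\pi\frac1K\sum_{k=1}^K\big(V(\pi,r^k)-V(\pi^k,r^k)\big)\le\varepsilon.$$

*Proof.* Section 4 outlines the argument, and Appendix C completes it. ∎

For a fixed reward, the uniform mixture of $\pi^1,\dots,\pi^K$ is $\varepsilon$-optimal. That reward may be unknown, since the labels use only rewards received along the trajectory. The linear dependence on $C$ in (a) is necessary, as a deterministic tree with $C$ leaves shows. Appendix C also removes the need to know $C$.

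**Corollary 3.2 (Sample Complexity and Regret).** Suppose that Assumption 2.1 holds. Suppose also that each query comes with a class of at most $F$ functions with values in $[-Y,Y]$, one of which is within mean squared error $\delta^2Y^2/2$ of $\mathbb E[\ell\mid z]$. Answer each query by least squares on
$$n=\big\lceil128\,\delta^{-4}\log(2FN_q/\zeta)\big\rceil$$
episodes. Then the following hold with probability at least $1-\zeta$.

- For a fixed reward, HPPO finds an $\varepsilon$-optimal policy in $nN_q$ episodes.
- Over $T$ episodes with adaptively chosen rewards and full-information feedback, a batched version has regret at most $\varepsilon T+nN_q+K$ against the best policy in hindsight.

*Proof.* See Appendix C. ∎

The hypothesis is an on-distribution approximation error of the kind used by Agarwal et al. (2021). It holds with zero error if the MDP belongs to a known set of $F$ models, since each model determines one regression function per query.

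The next theorem shows that the inputs cannot be reduced from two states to one. Call a query *single-state* if its input is one visited state. Its label may still depend on the whole episode.

**Theorem 3.3 (Pairs Are Necessary).** Let $H\ge7$ and $\delta\ge2^{6-H}$. Consider an algorithm that plays at most $2^{H-5}$ episodes and makes a number of single-state queries that is bounded independently of the number of states. There are an MDP with $A=C=2$ and an unknown fixed reward, and a $\delta$-accurate oracle, such that the following holds. The optimal value is one, but with probability at least $1/2$ the algorithm returns a policy of value at most $2^{3-H}$.

*Proof.* See Appendix D. ∎

**Discussion of Mechanisms.** Let $m(x,y)$ be the largest probability with which any policy reaches $y$ from $x$. Coverability gives $\sum_{y\in\mathcal S_t}m(x_1,y)\le C$. If the dynamics were known, we could reward the current policy $\pi^k$ for visiting the states with $m(x_1,y)>Md_t^{\pi^k}(y)$. This bonus has mean at most $C/M$ under $\pi^k$. Since PPO has low regret, the bonus would be small on average under *every* policy, which yields a cover.

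With unknown dynamics, the obstacle is that $m$ involves a different policy for each goal, and no goal need be seen twice. HPPO uses $q_t^ke^u$ as a substitute for $m$. The condition $\max_aR_a^u\le1$ is the Bellman inequality for this substitute. By (3.3), it can be tested for all goals at once. The following two lemmas play the roles of the two properties of $m$ used above.

**Lemma 3.4 (Small Residual).** Under Assumption 2.1, some $u^*\in\mathcal U$ satisfies $L(u^*)\le HC/M=\eta$.

*Proof.* See Appendix A.1. ∎

**Lemma 3.5 (Domination).** For every $u\in\mathcal U$, Markov policy $\pi$, $h\le t$, $x\in\mathcal S_h$, and $y\in\mathcal S_t$,
$$\mathbb E_\pi\Big[\mathbf 1\{x_t=y\}\prod_{s=h}^{t-1}\Big(1-\varphi\big(\max_aR_a^u(x_s,y)\big)\Big)\,\Big|\,x_h=x\Big]\le e^{u(x,y)}q_t^k(y\mid x).$$

*Proof.* See Appendix A.2. ∎

One could try to compute $u^*$ by backward regression. However, each backup can multiply the regression error by a factor of order $A$, because the maximizing action depends on the goal. The convex program avoids this accumulation. Lemma 3.5 holds for every $u$, so only the value $L(u)$ matters.

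## 4 Proof Sketch

### 4.1 Coverage Decomposition

We define the exact bonus and the ratio prediction error by
$$\bar\Gamma^k=\varphi\big(\max_aR_a^{u^k}\big),\qquad\iota^k=\max_a\big|\hat R_a^{u^k}-R_a^{u^k}\big|.$$
The layer of the second argument identifies the stage. Along a trajectory, define
$$\omega_{h,t}^k=\prod_{s=h}^{t-1}\big(1-\bar\Gamma^k(x_s,x_t)\big),\qquad\omega_{h,t}=\frac1K\sum_{k=1}^K\omega_{h,t}^k,\qquad W_t=\prod_{s=1}^t\omega_{1,s}.$$
Empty products equal one, so $1=W_1\ge W_2\ge\dots\ge W_H\ge0$. Averaging Lemma 3.5 over $k$ gives, for every Markov policy $\pi$,
$$\mathbb E_\pi\big[\omega_{h,t}\mathbf 1\{x_t=y\}\mid x_h=x\big]\le Mq_t(y\mid x).\tag{4.1}$$
Thus $W_t$ is the fraction of a trajectory certified as covered through step $t$. The next lemma bounds the fraction lost in one stage.

**Lemma 4.1 (Coverage Decomposition).** For every Markov policy $\pi$ and $2\le t\le H$,
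$$\begin{aligned}\mathbb E_\pi[W_{t-1}-W_t]\le{}&\underbrace{\frac1K\sum_{k}\sum_{h<t}\Big(\mathbb E_\pi[W_{t-1}\Gamma^k(x_h,x_t)]-\mathbb E_{\pi^{k,h}}[\Gamma^k(x_h,x_t)]\Big)}_{\text{(i)}}\\&+\underbrace{\frac4K\sum_{k}\sum_{h<t}\mathbb E_{D_h^k}[\Gamma^k]}_{\text{(ii)}}+\underbrace{\frac{4AM^2}K\sum_{k}\sum_{h<t}\mathbb E_{D_h^k}[\iota^k]}_{\text{(iii)}}.\end{aligned}$$

*Proof.* See Appendix B.1. ∎

Term (i) is the regret of the explorers. Terms (ii) and (iii) involve only distributions from which the algorithm samples.

### 4.2 Bonus and Prediction Error

**Lemma 4.2 (On-Policy Bonus).** Under Assumption 2.2, every stage and iteration satisfies
$$\sum_{h<t}\mathbb E_{D_h^k}[\iota^k]\le\frac{\eta}{4AM^2}.\tag{4.2}$$
If Assumption 2.1 also holds, then
$$\sum_{h<t}\mathbb E_{D_h^k}[\Gamma^k]\le4\eta.\tag{4.3}$$

*Proof.* See Appendix B.2. ∎

### 4.3 Policy Optimization under Partial Coverage

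**Lemma 4.3 (Truncated Regret).** Fix $1\le h<t\le H+1$. Let $g^k=\sum_{s<t}g_s^k\le1$ be arbitrary payoffs, where $g_s^k\ge0$ depends only on $z_s$, $a_s$, and the next state. Let $\pi^1,\dots,\pi^K$ have anchor $h$ and be generated from the uniform policy by the evaluation and improvement steps. Under Assumption 2.2, every Markov policy $\pi$ satisfies
$$\frac1K\sum_{k=1}^K\big(\mathbb E_\pi[W_{t-1}g^k]-\mathbb E_{\pi^k}[g^k]\big)\le\frac\eta H.$$

*Proof.* See Appendix B.3. ∎

This bound does not involve the mass lost in earlier stages. Consequently, the losses add across stages rather than compound. Lemmas 4.1–4.3 bound each of them by $18\eta$.

## 5 Conclusion

We have shown that online reinforcement learning reduces to regression on pairs of states, at a cost polynomial in the coverability coefficient, and that single states do not suffice. Policy optimization therefore needs a covering distribution only to exist. Two questions remain open. One is whether such a reduction can attain $\sqrt T$-regret. The other is whether it extends to MDPs that are coverable only for a restricted policy class.

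## A Proofs of Lemmas in Section 3

### A.1 Proof of Lemma 3.4

Fix $y\in\mathcal S_t$. By dynamic programming, $m(x,y)=\mathbf 1\{x=y\}$ on $\mathcal S_t$, and in earlier layers
$$m(x,y)=\max_a\sum_{x'}P(x'\mid x,a)\,m(x',y).$$
A Markov policy attains these values. Since $q_t^k$ is implemented by a policy, $q_t^k(y\mid x)\le m(x,y)$.

Likewise, one may follow the policy that generates $\rho_h^k$ and then act optimally for $y$. Therefore $\sum_x\rho_h^k(x)m(x,y)\le m(x_1,y)\le C\mu_t(y)$, and
$$\sum_{x,y}\rho_h^k(x)\,m(x,y)\le C.\tag{A.1}$$

We define $u^*$ backward, starting from $u^*=0$ on layer $t$. For $x$ in an earlier layer, let
$$U(x,y)=\max_a\sum_{x'}P(x'\mid x,a)\,q_t^k(y\mid x')\,e^{u^*(x',y)}.$$
Let $e^{u^*(x,y)}$ be $U(x,y)/q_t^k(y\mid x)$ clipped to $[1,M]$, with $u^*(x,y)=0$ if $q_t^k(y\mid x)=0$.

We claim that $q_t^ke^{u^*}\le m$. This holds on layer $t$. If it holds on layer $h+1$, then $U\le m$ on layer $h$, and so $q_t^ke^{u^*}\le\max\{q_t^k,U\}\le m$ there.

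Where $U\le Mq_t^k$, we have $\max_aR_a^{u^*}\le1$. Elsewhere, $\max_aR_a^{u^*}=U/(Mq_t^k)$. In both cases,
$$q_t^k(y\mid x)\big(\max_aR_a^{u^*}(x,y)-1\big)^+\le m(x,y)/M.$$
By (A.1), each of the $t-1$ summands of $L(u^*)$ is at most $C/M$. ∎

### A.2 Proof of Lemma 3.5

We use backward induction on $h$. For $h=t$, both sides equal $\mathbf 1\{x=y\}$. For $h<t$, put $b=\max_aR_a^u(x,y)$. By the induction hypothesis and (3.2), the left-hand side is at most
$$(1-\varphi(b))\max_a\sum_{x'}P(x'\mid x,a)\,e^{u(x',y)}q_t^k(y\mid x')=(1-\varphi(b))\,b\cdot e^{u(x,y)}q_t^k(y\mid x).$$
The claim follows because $(1-\varphi(b))\,b=b/\max\{b,1\}\le1$. ∎

## B Proofs of Lemmas in Section 4

### B.1 Proof of Lemma 4.1

Telescoping the product gives $1-\omega_{1,t}^k=\sum_{h<t}\bar\Gamma^k(x_h,x_t)\,\omega_{h+1,t}^k$. Since $\varphi$ is $1$-Lipschitz, $\bar\Gamma^k\le\Gamma^k+\iota^k$. Also, $\omega_{h+1,t}^k\le1$ and $W_{t-1}\le\omega_{1,h}$ for $h<t$. As $W_{t-1}-W_t=W_{t-1}(1-\omega_{1,t})$, we obtain
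$$W_{t-1}-W_t\le\frac1K\sum_k\sum_{h<t}\Big(W_{t-1}\Gamma^k(x_h,x_t)+\omega_{1,h}\,\omega_{h+1,t}^k\,\iota^k(x_h,x_t)\Big).\tag{B.1}$$

**Terms (i) and (ii).** With probability $1/4$, the sampler of $D_h^k$ follows $\pi^{k,h}$ throughout. Hence
$$\mathbb E_{\pi^{k,h}}[\Gamma^k(x_h,x_t)]\le4\,\mathbb E_{D_h^k}[\Gamma^k].$$
The first part of (B.1) therefore has expectation at most (i) $+$ (ii).

**Term (iii).** By (4.1) and (3.1),
$$\mathbb E_\pi[\omega_{1,h}\mathbf 1\{x_h=x\}]\le Mp_h(x)\le2M\rho_h^k(x).$$
By Lemma 3.5 at layer $h+1$ and the definition of $q_t^k$,
$$\mathbb E_\pi[\omega_{h+1,t}^k\mathbf 1\{x_t=y\}\mid x_h=x]\le M\max_a\sum_{x'}P(x'\mid x,a)\,q_t^k(y\mid x')\le2AM\,q_t^k(y\mid x).$$
Under a Markov policy, the past and future are independent given $x_h$. Multiplying the two bounds gives
$$\mathbb E_\pi[\omega_{1,h}\,\omega_{h+1,t}^k\,\iota^k(x_h,x_t)]\le4AM^2\,\mathbb E_{D_h^k}[\iota^k].$$
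Summing over $h$ and averaging over $k$ completes the proof. ∎

### B.2 Proof of Lemma 4.2

For each $u$ whose ratios are estimated, (3.3) and Assumption 2.2 give
$$\sum_{h<t}\mathbb E_{D_h^k}\big[\max_a|\hat R_a^u-R_a^u|\big]\le H\cdot A\cdot2AM\delta=\frac{\eta}{4AM^2}.\tag{B.2}$$
This proves (4.2).

Fix an inner iteration $i$ with selector $\sigma$, and define
$$L_\sigma(u)=\sum_{h<t}\mathbb E_{D_h^k}\big[\xi^u_{\sigma(x,y)}-\mathbf 1\{\sigma(x,y)\ne\varnothing\}\big].$$
By (3.3), $L_\sigma(u)\le L(u)$ for every $u$. Since $\sigma$ is the best selector for the estimated ratios, (B.2) gives
$$L_\sigma(u_i)\ge L(u_i)-\frac{2\eta}{4AM^2}\ge L(u_i)-\frac\eta2.$$

Let $(z,\ell)$ be the output of the query that defines $f_i$. Put $v=u^*-u_i$, with $u^*$ from Lemma 3.4. Using $e^b-1\ge b$,
$$\begin{aligned}L_\sigma(u^*)-L_\sigma(u_i)&=\sum_{h<t}\mathbb E_{D_h^k}\big[\xi_\sigma^{u_i}\big(e^{v(x',y)-v(x,y)}-1\big)\big]\\&\ge\sum_{h<t}\mathbb E_{D_h^k}\big[\xi_\sigma^{u_i}\big(v(x',y)-v(x,y)\big)\big]=\mathbb E[\ell\,v(z)].\end{aligned}$$
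Since $|v|\le\log M$, replacing $\ell$ by $f_i(z)$ changes the last expectation by at most $\delta G\log M\le\eta/2$. Therefore
$$L(u_i)-L(u^*)\le\mathbb E\big[f_i(z)\big(u_i(z)-u^*(z)\big)\big]+\eta.$$

The law of $z$ does not depend on $i$. We may thus average over $i$ and apply Lemma E.2 separately at each $z$. By convexity of $L$ and Lemma 3.4,
$$L(u^k)\le L(u^*)+\frac{G\log M}{\sqrt I}+\eta\le3\eta.$$
Finally, $\varphi(b)\le(b-1)^+$ and $\Gamma^k\le\bar\Gamma^k+\iota^k$. Together with (4.2), these give (4.3). ∎

### B.3 Proof of Lemma 4.3

Let $\nu_s(x,x')=p_{s\wedge h}(x)\,q_s(x'\mid x)$ be the input distribution of the evaluation queries at step $s$. We have $W_s\le\omega_{1,s\wedge h}\,\omega_{s\wedge h,s}$. For $s\le h$, this holds because the second factor is one. For $s>h$, it follows from $W_s\le\omega_{1,h}\,\omega_{1,s}$ and $\omega_{1,s}\le\omega_{h,s}$. Applying (4.1) twice and using the Markov property gives
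$$\mathbb E_\pi[W_s\mathbf 1\{z_s=z\}]\le M^2\nu_s(z).\tag{B.3}$$

The pairs $z_s$ are the states of an MDP in which $\pi^k$ is Markov. Let $Q_s^k$ and $V_s^k$ be its action-value and value functions for the payoff $g^k$. They are nonnegative, and we read $W_tV_t^k$ as zero. The weight $W_s$ is determined by $x_1,\dots,x_s$ and is nonincreasing in $s$. Hence
$$\mathbb E_\pi[W_sQ_s^k(z_s,a_s)]=\mathbb E_\pi\big[W_s\big(g_s^k+V_{s+1}^k(z_{s+1})\big)\big]\ge\mathbb E_\pi\big[W_{t-1}g_s^k+W_{s+1}V_{s+1}^k(z_{s+1})\big].$$
Summing over $s<t$ and using $W_1V_1^k(z_1)=\mathbb E_{\pi^k}[g^k]$, we obtain
$$\mathbb E_\pi[W_{t-1}g^k]-\mathbb E_{\pi^k}[g^k]\le\sum_{s<t}\mathbb E_\pi\Big[W_s\Big(Q_s^k(z_s,a_s)-\sum_a\pi_s^k(a\mid z_s)Q_s^k(z_s,a)\Big)\Big].$$

The regression function of the evaluation query for $(s,a)$ is $Q_s^k(\cdot,a)$. By (B.3), replacing $Q_s^k$ with $\hat Q_s^k$ changes each summand by at most $2AM^2\delta$.

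After this replacement, we average over $k$ inside the expectation. This is valid because the law of $(W_s,z_s,a_s)$ under $\pi$ does not depend on $k$. Lemma E.1 then applies at each $(z_s,a_s)$. The total is at most
$$H\sqrt{\frac{2\log A}{K}}+2HAM^2\delta\le\frac\eta{2H}+\frac{\eta}{4A^2M}\le\frac\eta H,$$
where the last step uses $M\ge H$. ∎

## C Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** Fix a Markov policy $\pi$. In stage $t$, the payoff $\Gamma^k(x_h,x_t)$ depends only on $z_{t-1}$ and $x_t$. Applying Lemma 4.3 to each anchor bounds term (i) of Lemma 4.1 by $\eta$. Lemma 4.2 bounds term (ii) by $16\eta$ and term (iii) by $\eta$. Summing over the stages,
$$\mathbb E_\pi[1-W_H]\le18H\eta.\tag{C.1}$$

Since $W_t\le\omega_{1,t}$, inequality (4.1) gives
$$d_t^\pi(y)\le Mp_t(y)+\mathbb E_\pi[(1-W_t)\mathbf 1\{x_t=y\}].$$
Part (a) follows from (C.1), $W_t\ge W_H$, and $M=20H^2C/\varepsilon$.

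For part (b), let $g^k=\sum_sr^k(x_s,a_s)$. Then $V(\pi,r^k)\le\mathbb E_\pi[W_Hg^k]+\mathbb E_\pi[1-W_H]$. By (C.1) and Lemma 4.3 with $h=1$ and $t=H+1$, the average regret is at most $\eta/H+18H\eta\le\varepsilon$. Given accurate oracle answers, all these bounds are deterministic and hold for all $\pi$ at once. They therefore cover adaptively chosen rewards.

Each iteration makes at most $(I+1)HA+I+H^2A$ queries, and there are $HK$ iterations in total. Since $I=\tilde O(A^2C^2H^8/\varepsilon^4)$ and $K=\tilde O(H^6/\varepsilon^2)$, the bound on $N_q$ follows. ∎

**Unknown coverability.** Assumption 2.1 enters only through (4.3). Queries with the constant input $(x_1,x_1)$ estimate its left-hand side within $H\delta$. Start with the guess $C=1$, and restart with a doubled guess whenever the estimate exceeds $4\eta+H\delta$. No restart occurs once the guess is valid. In a run without restarts, each stage loses at most $18\eta+8H\delta\le19\eta$. The theorem therefore holds with $2C$ in place of $C$.

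**Proof of Corollary 3.2.** The squared losses lie in $[0,4Y^2]$. Condition on the history before a query. By Hoeffding's inequality, with probability at least $1-\zeta/N_q$, all empirical risks are within $\delta^2Y^2/4$ of their means. The least-squares solution is then within mean squared error $\delta^2Y^2$ of the regression function. By Jensen's inequality, it satisfies Assumption 2.2. A union bound over the queries proves the first claim.

For the second claim, we may assume $T\ge nN_q+K$. Reserve $nN_q$ episodes for the queries, and split the rest into $K$ equal batches with fewer than $K$ episodes left over. Play $\pi^k$ throughout batch $k$. Let $r^k$ be the average of the reward functions in that batch, and make its evaluation queries afterward. By Theorem 3.1(b), the batches contribute at most $\varepsilon T$ to the regret. Every other episode contributes at most one. ∎

## D Proof of Theorem 3.3

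**Construction.** Each layer $h\ge2$ has $N$ states, where $N$ is a large multiple of $2^H$. A hidden coloring $\chi$ gives each of the colors $0$ and $1$ to a $2^{1-h}$ fraction of layer $h$. These states are *alive*, and the others have the color *dead*. The coloring is uniformly random subject to these sizes, independently across layers.

The actions are $0$ and $1$. From $x_1$, the next state is uniform in layer $2$. If the action matches the color of an alive state, the next state is a uniform alive state. Otherwise it is a uniform dead state. The only reward is one, at alive states of layer $H$. In this MDP $\mathcal M_\chi$, the optimal value is one. Every $d_h^\pi$ is a mixture of at most two fixed distributions, so Assumption 2.1 holds with $C=2$.

Let $\mathcal M_0$ have uniform transitions and zero reward, and denote its expectation by $\mathbb E_0$. The likelihood ratio of a trajectory $\tau$ is
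$$\Lambda(\tau)=\prod_{h<H}N P_\chi(x_{h+1}\mid x_h,a_h)\le2^{H^2}.$$
Under any fixed action sequence, the state at step $h\ge2$ of $\mathcal M_\chi$ has each alive color with probability $2^{1-h}$. This is also the color distribution of a uniform state. Hence, for every fixed $\tau$ and $h\ge2$,
$$\mathbb E_\chi[\Lambda(\tau)\mid\chi(x_h)]=1.\tag{D.1}$$
Below, the constants in $O(\cdot)$ depend only on $H$.

**A fixed query.** Rescale so that $Y=1$, and let $f_0$ be the regression function of the query in $\mathcal M_0$. Consider $\mathcal M_\chi$ with its rewards reported as zero. There the error of $f_0$ is $\sum_x|e_x|$, where
$$e_x=\mathbb E_0\big[(\Lambda-1)(\ell-f_0(x))\mathbf 1\{z=x\}\big].$$

Draw two independent trajectories $\tau,\tau'$ of the query in $\mathcal M_0$, conditioned on visiting $x$. With probability $1-O(1/N)$, they share only $x$ and $x_1$. The colors of two distinct states in one layer are within total variation $1/N$ of independent. For such trajectories, (D.1) therefore gives
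$$\mathbb E_\chi[(\Lambda(\tau)-1)(\Lambda(\tau')-1)]=O(1/N).$$
It follows that $\mathbb E_\chi[e_x^2]=O(1/N)\cdot\mathbb P_0(x\text{ is visited})^2$, and so $\mathbb E_\chi\sum_x|e_x|=O(N^{-1/2})$.

Similarly, a fixed policy has value $\mathbb E_0[\Lambda\mathbf 1\{x_H\text{ is alive}\}]$ in $\mathcal M_\chi$. Over $\chi$, this value has mean $2^{2-H}$ and variance $O(1/N)$.

**The whole interaction.** Consider two runs in which every query is answered by its $f_0$. In the first, episodes are played in $\mathcal M_0$. In the second, they are played in $\mathcal M_\chi$ with rewards reported as zero. Call a run *bad* if either of the following occurs.

- Some query has $\sum_x|e_x|>2^{3-H}$.
- Some policy that is played, queried, or returned has value above $2^{3-H}$ in $\mathcal M_\chi$.

The first run is independent of $\chi$. By the preceding estimates and a union bound, it is bad with probability $o(1)$ as $N\to\infty$. Jointly with $\chi$, the density of the second run relative to the first is a product of at most $2^{H-5}$ factors $\Lambda$. This is bounded independently of $N$, so the second run is also bad with probability $o(1)$.

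Now restore the rewards. Let the oracle answer $f_0$ whenever this is $\delta$-accurate, and answer exactly otherwise. Suppose that the second run is not bad. Restoring the rewards changes the output of each of its queries with probability at most $2^{3-H}$. The error of $f_0$ is then at most $2^{3-H}+4\cdot2^{3-H}\le\delta$. The real run thus agrees with the second run until a played episode earns a reward.

Episodes played with policies of value at most $2^{3-H}$ earn a reward with total probability at most $2^{H-5}\cdot2^{3-H}=1/4$. Hence the returned policy has value at most $2^{3-H}$ with probability at least $3/4-o(1)$. Taking $N$ large and fixing a suitable $\chi$ completes the proof. ∎

## E Supporting Lemmas

**Lemma E.1 (Exponential Weights).** Let $Q^1,\dots,Q^K:\mathcal A\to[0,1]$. Let $\pi^1$ be uniform and $\pi^{k+1}\propto\pi^k\exp(\alpha Q^k)$ with $\alpha=\sqrt{2\log A/K}$. For every $a\in\mathcal A$,
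$$\sum_{k=1}^K\big(Q^k(a)-\langle Q^k,\pi^k\rangle\big)\le\sqrt{2K\log A}.$$

*Proof.* By Theorem 2.2 of Cesa-Bianchi and Lugosi (2006), the left-hand side is at most $\alpha^{-1}\log A+\alpha K/8$. ∎

**Lemma E.2 (Online Gradient Descent; Zinkevich, 2003).** Let $\mathcal I$ be a closed interval of length at most $B$, and let $|f_i|\le G$. Let $u_1\in\mathcal I$, and let $u_{i+1}$ be the projection of $u_i-\lambda f_i$ onto $\mathcal I$, with $\lambda=B/(G\sqrt I)$. For every $u^*\in\mathcal I$,
$$\sum_{i=1}^If_i(u_i-u^*)\le BG\sqrt I.$$

*Proof.* Projection does not increase the distance to $u^*$, so
$$2\lambda f_i(u_i-u^*)\le(u_i-u^*)^2-(u_{i+1}-u^*)^2+\lambda^2G^2.$$
Summing over $i$ and dividing by $2\lambda$ gives the claim. ∎
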